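# Selecting a lifted cover facet of the 0–1 knapsack polytope is hard to approximate

Claude

*Autonomous unpublished manuscript*

**Abstract**

A minimal cover determines each coefficient of its integer lifted facets to within one. Nemhauser and Vance characterized the sets of undetermined coefficients that can take the higher value together, and proposed a heuristic for finding such a set of maximum weight. We show that this problem has no polynomial-time constant-factor approximation unless P = NP. In fact, for each fixed $0<\varepsilon<1/2$, it is NP-hard to decide whether at least a $1-\varepsilon$ fraction of these coefficients can be raised together or at most an $\varepsilon$ fraction can. This holds with polynomially bounded data and without generalized upper bound constraints. It is also NP-hard to distinguish points that violate an integer lifting of a minimal cover by at least $1-\varepsilon$ from points that violate none.

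*Keywords:* Cover facets; Knapsack polytope; Independence systems; Hardness of approximation

## 1. Introduction

One minimal cover can be lifted to many facets of the 0–1 knapsack polytope, and a cutting plane algorithm has to choose among them. Nemhauser and Vance [15] expressed this choice as a maximum weight independent set problem. We show that no efficient method for their problem has a constant performance guarantee unless P = NP.

Consider the constraint
$$\sum_{j\in N}a_jx_j\le b,\qquad x\in\{0,1\}^N,$$
with $n=|N|$ and integers $0<a_j\le b$. We write $a(Q)$ for $\sum_{j\in Q}a_j$, and similarly for other vectors. A *minimal cover* is an inclusionwise minimal set $C$ with $a(C)>b$. Put $r=|C|$ and $\bar C=N\setminus C$. A *lifted cover inequality* (LCI) is a valid inequality
$$\sum_{j\in C}x_j+\sum_{j\in\bar C}\alpha_jx_j\le r-1$$
with nonnegative integers $\alpha_j$. As in [15], we do not consider fractional coefficients or the lifting of variables fixed at one.

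Balas [3] and Balas and Zemel [4] gave explicit integers $\beta_j$ such that $\alpha_j\le\beta_j+1$ in every LCI and $\alpha_j\ge\beta_j$ in every facet-defining LCI. Nemhauser and Vance showed that the sets of coefficients that can be raised to $\beta_j+1$ form an independence system, whose maximal members give the facet-defining LCIs. Their result also allows generalized upper bound (GUB) constraints. At a fractional point $x^*$, raising the coefficients in $S$ adds $x^*(S)$ to the violation. They therefore posed the problem of maximizing $x^*(S)$ over independent sets, which we call the *selection problem*, and gave a greedy heuristic for it.

For a given ordering of $\bar C$, the LCI can be computed in polynomial time [18], although this becomes NP-hard if variables may be fixed at one [5]. The selection problem is NP-hard by a reduction from 0–1 knapsack, which [15] attributes to Gu, Nemhauser and Savelsbergh. Those authors proved that finding a violated LCI over all minimal covers is NP-hard [12]. Similar results are known for cover inequalities [13] and several related classes [6]. All of these concern exact solution. We know of no earlier result that rules out a constant ratio for the selection problem.

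Here we show that it is NP-hard to tell covers for which almost all undetermined coefficients can be raised together from covers for which almost none can. Our instances have $b\le3n^3$, so pseudopolynomial time does not help. Unless NP has quasipolynomial-time algorithms, even the ratio $(\log n)^\kappa$ is unattainable for some constant $\kappa>0$. Since GUB sets may be singletons, the same lower bounds hold for problems with GUB constraints.

The proof goes through a problem on integers: keep as many of the given numbers as possible, so that a given target is not a sum of numbers kept. The extremal problem for subset sums of $\{1,\dots,n\}$ was studied by Alon [1]. The closest complexity results that we know are those of Meeks and Treglown [14] and Edwards and Noble [8], who prove APX-hardness for the largest subset with no solution to a fixed linear equation. Our main tool is a small family of residue vectors, every dense part of which produces prescribed vectors as short sums.

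Section 2 relates independent sets to sums of integers, and Section 3 constructs the family. The main theorem is proved in Section 4, and Section 5 contains an example. In Section 6 we derive the consequences for selection and separation, and identify the limit of the method.

## 2. Independent sets and sums of integers

Given a minimal cover $C$, let $\mu_h$ be the total weight of its $h$ heaviest members, with $\mu_h=\mu_r$ for $h>r$, and let $\lambda=\mu_r-b$. For $j\in\bar C$, define $\beta_j$ by $\mu_{\beta_j}\le a_j<\mu_{\beta_j+1}$. Following [15], we put $\beta(Q)=\sum_{j\in Q}(\beta_j+1)$, as an exception to our notation for sums. A set $S\subseteq\bar C$ is *independent* if
$$a(Q)>\mu_{\beta(Q)}-\lambda\qquad\text{for all nonempty }Q\subseteq S.\tag{1}$$
By [15, Corollary 2], the facet-defining LCIs of $C$ are obtained by taking $\alpha_j=\beta_j+1$ on a maximal independent set and $\alpha_j=\beta_j$ elsewhere. We call the coefficient of $j$ *undetermined* if $\{j\}$ is independent.

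Suppose we are given a target $T$ and integers $1\le h_j<T$, indexed by a set $\bar C$. Choose integers $r\ge\max\{T,h(\bar C)\}$ and $M\ge T$. Let $C$ consist of $T$ items of weight $M+2$ and $r-T$ items of weight $M$, and set
$$a_j=(M+1)h_j\quad(j\in\bar C),\qquad b=rM+T.\tag{2}$$

**Lemma 1.** *In the knapsack (2), $C$ is a minimal cover and $\beta_j=h_j-1$. A set $S\subseteq\bar C$ is independent if and only if no $Q\subseteq S$ has $h(Q)=T$. In every LCI of $C$, the set $\{j\in\bar C:\alpha_j=h_j\}$ is independent.*

**Proof.** We have $\lambda=T\le M$, so $C$ is a minimal cover. Also $\mu_H=MH+2\min\{H,T\}$ for $H\le r$. Since $h_j<T\le M$,
$$\mu_{h_j-1}=(M+2)(h_j-1)\le a_j<(M+2)h_j=\mu_{h_j},$$
and so $\beta_j=h_j-1$. For $H=h(Q)$ we obtain
$$a(Q)-\mu_{\beta(Q)}+\lambda=H+T-2\min\{H,T\}=|H-T|.$$
Thus the inequality in (1) fails exactly when $h(Q)=T$.

If $h(Q)=T$, then $Q$ and the $r-T$ lighter items of $C$ together weigh exactly $b$. If $\alpha_j=h_j$ for all $j\in Q$, this feasible solution has left-hand side $r$, contrary to validity. □

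To see where the difficulty lies, recall that the usual subset sum reductions write vectors as digits in a base so large that no carries occur. Take a generic linear function that vanishes on the target vector. The vectors on which it is positive cannot sum to the target, and neither can those on which it is negative. Hence at least half of the vectors that are not multiples of the target can always be kept. To make every independent set small, we will use carries in a way that survives the deletion of most of the numbers.

## 3. Short sums in dense sets

Let $[R]=\{1,\dots,R\}$. The *density* of a subset of a finite set is the fraction of the elements that it contains. A collection of integers *generates* $T$ if $T$ is a sum of its members, with repetition allowed. We use three facts.

**(F1)** If a subset of $X\times X'$ has density at least $\delta+\delta'$, then the elements of $X$ whose fibers have density at least $\delta'$ form a set of density at least $\delta$.

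**(F2)** A set of density at least $1/p$ in a run of at least $2p$ consecutive integers contains two distinct members that differ by at most $2p$.

**(F3)** A set of $m\ge2$ distinct positive integers, all at most $a$ and with greatest common divisor $g$, generates every multiple of $g$ that is at least $2a^2/m$.

The first two follow by averaging. The third follows, after division by $g$, from the theorem of Erdős and Graham [10] that positive integers $a_1<\dots<a_m$ with greatest common divisor 1 generate every integer greater than $2a_{m-1}\lfloor a_m/m\rfloor-a_m$.

Fix integers $p\ge2$ and $R,d\ge1$, and put
$$A=3\cdot2^{dR}p^2,\qquad L=6dRA,\qquad G=(2p)!.$$
We work with integer arrays $z=(z_{\ell j})$, where $\ell\in[R]$ and $0\le j<d$. Let $e_{\ell0}$ be the array with a one in position $(\ell,0)$ and zeros elsewhere. Define the box
$$Z=\{z:\ 0\le z_{\ell j}<L^{j+1}\text{ for all }\ell,j\}$$
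and the shift $\sigma$, given by $(\sigma z)_{\ell0}=0$ and $(\sigma z)_{\ell j}=z_{\ell,j-1}$ for $j\ge1$. The sides of $Z$ grow so quickly that translating $Z$ by the shift of one of its points barely moves it. This permits the pigeonhole argument of Poincaré's recurrence theorem.

**Lemma 2.** *Let $D\subseteq Z$ have density at least $1/p$, and let $\ell\in[R]$. There are $z^1,\dots,z^6\in D$, not necessarily distinct, and integers $1\le c\le A$ and $1\le c'\le2p$ such that*
$$z^1-z^2=c\,\sigma(z^1+\dots+z^6),\qquad z^5-z^6=c'e_{\ell0}.\tag{3}$$

**Proof.** Partition $Z$ into lines parallel to $e_{\ell0}$, each with $L\ge2p$ points. On one of them $D$ has density at least $1/p$, and (F2) gives $z^5$, $z^6$ and $c'$.

The $|D|^2$ ordered pairs from $D$ have at most $2^{dR}|Z|$ different sums. Hence for some sum $\bar z$, the set $D'=\{z\in D:\bar z-z\in D\}$ satisfies
$$|D'|\ge\frac{|Z|}{2^{dR}p^2}=\frac{3|Z|}{A}.$$

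Let $\hat z=\sigma(2\bar z+z^5+z^6)$. Each entry of $\hat z$ with second index $j$ lies in $[0,6L^j]$. The translates $D'+i\hat z$ for $i=0,\dots,A$ therefore lie in a box with sides
$$L^{j+1}+6AL^j=\Big(1+\frac1{dR}\Big)L^{j+1}.$$
This box has fewer than $3|Z|$ points, while the sizes of the translates add up to more than $3|Z|$. So two translates meet, and there are $z^1,z^2\in D'$ with $z^1-z^2=c\hat z$ and $1\le c\le A$.

Put $z^3=\bar z-z^1$ and $z^4=\bar z-z^2$. Both are in $D$, and the six arrays sum to $2\bar z+z^5+z^6$. □

We now read the arrays in base $B$, where $B\ge G^2$ is an integer. Let $z(B)\in\mathbb Z^R$ have components $z_\ell(B)=\sum_jz_{\ell j}B^j$. The map $z\mapsto z(B)$ is linear, and
$$(\sigma z)(B)\equiv B\,z(B)\pmod{B^d}.\tag{4}$$
Put
$$Y=GAB,\qquad\Omega=Z\times\{Y+1,\dots,2Y\}.$$
The pair $(z,y)\in\Omega$ stands for the vector $y\,z(B)$. Let $e_\ell$ be the $\ell$th unit vector of $\mathbb Z^R$.

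**Lemma 3.** *Let $\Omega'\subseteq\Omega$ have density at least $2/p$. For each $\ell\in[R]$ and $q\in\{0,\dots,G\}$, there is a nonempty sequence of at most $60p$ pairs $(z,y)\in\Omega'$, with repetition allowed, such that*
$$\sum y\,z(B)\equiv qG^2e_\ell\pmod{B^d}.$$

**Proof.** Let $D$ be the set of $z$ whose fiber $F_z=\{y:(z,y)\in\Omega'\}$ has at least $Y/p$ members. By (F1), $D$ has density at least $1/p$.

Let $z\in D$. By (F2), the greatest common divisor of $F_z$ is at most $2p$, so it divides $G$. By (F3), $F_z$ generates every multiple of $G$ in $[8pY,10pY]$. Each such representation has between 1 and $10p$ terms, because all terms exceed $Y$.

Take $z^1,\dots,z^6,c,c'$ from Lemma 2, and put
$$w=G\lceil9pA/c\rceil,\qquad w'=qG^2/c'.$$
Both are multiples of $G$. Since $B\ge G^2\ge9p$, we have $0\le w\le9pAG\le Y$ and $0\le w'\le G^3\le Y$. Since $c\le A$, we have $9pY\le cwB\le(9p+1)Y$. Therefore the six numbers
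$$(m_1,\dots,m_6)=(cwB-w,\ cwB+w,\ cwB,\ cwB,\ cwB+w',\ cwB-w')$$
are multiples of $G$ in $[8pY,10pY]$. By (3) and (4),
$$\sum_{i=1}^6m_iz^i(B)=cwB\sum_{i=1}^6z^i(B)-w\,(z^1-z^2)(B)+w'c'e_\ell\equiv qG^2e_\ell\pmod{B^d}.$$
Writing each $m_i$ as a sum of members of $F_{z^i}$ gives the sequence. □

Note that $|\Omega|$ is only linear in $B$, while the modulus is $B^d$, and that the bound $60p$ does not depend on $d$. We can thus make the modulus larger than the number of short sums without losing the sums that Lemma 3 provides.

## 4. Large and small independent sets

A *label cover* instance consists of a bipartite graph with parts $U$ and $V$, and a map $\pi_{uv}:[R]\to[R]$ for each edge $uv$. An assignment of labels from $[R]$ to the vertices *satisfies* $uv$ if $\pi_{uv}$ takes the label of $u$ to the label of $v$. We use the following consequence of the PCP theorem [2] and the parallel repetition theorem [16]; see [11, Section 2].

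**(F4)** From a 3SAT formula of size $s\ge2$ and an integer $p\ge2$, one can construct in time $s^{O(\log p)}$ a label cover instance with $R\le p^{O(1)}$, in which all vertices of $U$ have the same positive degree. If the formula is satisfiable, some assignment satisfies all edges. Otherwise, every assignment satisfies less than a $p^{-5}$ fraction of them.

Two ingredients of the next proof are familiar. Encoding a label by biased subsets of $[R]$, and decoding a dense family to a short list, is standard for hypergraph vertex cover [7]. Numbers that avoid a list of unwanted linear equations are chosen in a similar way in [8].

**Theorem 4.** *From a 3SAT formula of size $s\ge2$ and an integer $p\ge2$, one can construct in time $s^{p^{O(1)}}$ a target $T\le s^{p^{O(1)}}$ and integers $4\le h_i<T$, $i\in I$, with the following properties.*

*(a) If the formula is satisfiable, there is a subset of $I$ of density at least $1-1/p$ whose numbers do not generate $T$.*

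*(b) If the formula is unsatisfiable, the numbers in every subset of $I$ of density at least $5/p$ generate $T$.*

**Proof.** Take the instance given by (F4), and put
$$k=120p(2p+1)R,\qquad K=3k^2,\qquad d=2K.$$
Define $A$, $L$, $G$ and $Z$ as in Section 3, and let $J=|U|\,p^R|Z|GA$. Choose a prime $B$ with
$$\max\{J,G^2\}<B\le2\max\{J,G^2\}.$$
This determines $Y$ and $\Omega$. Let $P=B^d$. All congruences in this proof are modulo $P$.

The interval $[2k^2P,3k^2P]$ has length at least $2G^3$, so it contains two consecutive multiples of $G^3$. We can therefore choose an integer $\tau$ such that
$$T=\tau G^3,\qquad2k^2P\le T\le KP,\qquad B\nmid\tau.$$
Both $\tau$ and $G$ are invertible modulo $P$.

*The numbers.* Let $\Theta$ be the set of integer solutions of
$$\begin{aligned}
&\sum_{\ell\in[R]}\theta_{u\ell}=1&&\forall u\in U,\\
&\sum_{\ell:\,\pi_{uv}(\ell)=\ell'}\theta_{u\ell}=\theta_{v\ell'}&&\forall\text{ edges }uv,\ \forall\ell'\in[R].
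\end{aligned}\tag{5}$$
The incidence vector of an assignment that satisfies all edges belongs to $\Theta$. There are no sign restrictions in (5). So in polynomial time we can either find that $\Theta$ is empty, or find integer vectors $\theta^0,\theta^1,\dots$ with $\Theta=\{\theta^0+\sum_{j\ge1}\xi_j\theta^j:\xi_j\in\mathbb Z\}$ [17, Section 5.3]. In the first case the formula is unsatisfiable, and we output the single number 4 with target 8. Assume from now on that $\Theta\ne\emptyset$.

For each quadruple $\omega=(u,f,z,y)$ with $u\in U$, $f\in[p]^R$ and $(z,y)\in\Omega$, define the linear form
$$\varphi_\omega(\theta)=y\sum_{\ell:\,f_\ell=1}z_\ell(B)\,\theta_{u\ell}.$$
There are $JB$ quadruples. Let $\Psi$ be the set of linear forms that are sums of at most $K$ of the $\varphi_\omega$, with repetition allowed, and that vanish at some point of $\Theta$. Then
$$|\Psi|\le(JB+1)^K<B^{2K}=P.$$
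We can list $\Psi$ by solving one linear Diophantine system for each sum. We claim that we can also find $\theta\in\Theta$ with
$$\psi(\theta)\not\equiv G^3\qquad\forall\psi\in\Psi.\tag{6}$$

To see this, choose the $\xi_j$ independently and uniformly from $\{0,\dots,P-1\}$. For $\psi\in\Psi$, the residue of $\psi(\theta)$ is uniform on a coset of a subgroup of $\mathbb Z/P\mathbb Z$. The coset contains 0, so it is the subgroup itself. If it contains the unit $G^3$, it is the whole group. Thus each $\psi$ violates (6) with probability at most $1/P$, and the expected number of violations is less than one.

Now fix the $\xi_j$ one at a time, trying all $P$ values and keeping the conditional expectation below one. The conditional probabilities are easy to compute: $\psi(\theta)$ is uniform on a known coset of the subgroup generated by the coefficients of the unfixed $\xi_j$. This proves the claim.

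Fix this $\theta$. Let $I$ consist of all pairs $(\omega,t)$ with $t\in[2p]$, and put
$$h_{\omega,t}=tP+\big(\tau\varphi_\omega(\theta)\bmod P\big).$$
Then $4\le P\le h_{\omega,t}<(2p+1)P<T$.

The quantities $R$, $d$, $\log A$, $\log G$ and $\log|Z|$ are all at most $p^{O(1)}$. Hence $B$, $P$ and $T$ are at most $s^{p^{O(1)}}$. The construction takes time polynomial in $P$ and the size of the label cover instance.

*Proof of (a).* Take an assignment that satisfies all edges. Let $\ell(u)$ be the label of $u$, and let $\theta^*\in\Theta$ be its incidence vector. Keep the indices $((u,f,z,y),t)$ with $f_{\ell(u)}\ne1$. They have density $1-1/p$, and each of them has $\varphi_\omega(\theta^*)=0$.

Suppose that $T$ is a sum of numbers kept. Each term is at least $P$, so there are at most $K$ terms. The sum $\psi$ of the corresponding forms vanishes at $\theta^*$, so $\psi\in\Psi$. But $\tau\psi(\theta)\equiv T=\tau G^3$, which contradicts (6).

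*Proof of (b).* Let $I'\subseteq I$ have density at least $5/p$. Call

- a quadruple $\omega$ *good* if $(\omega,t)\in I'$ for at least two values of $t$;
- a pair $(u,f)$ *good* if the $(z,y)$ for which $(u,f,z,y)$ is good have density at least $2/p$ in $\Omega$;
- a vertex $u$ *good* if the $f$ for which $(u,f)$ is good have density at least $1/p$.

By three applications of (F1), the good quadruples, pairs and vertices have densities at least $4/p$, $2/p$ and $1/p$, respectively.

For a good vertex $u$, let
$$\Lambda_u=\{\ell\in[R]:\ f_\ell\ne1\text{ whenever }(u,f)\text{ is good}\}.$$
Then $1/p\le(1-1/p)^{|\Lambda_u|}$, so $|\Lambda_u|\le p\ln p\le p^2$.

There are edges $uv$ and $u'v$, possibly equal, with $u$ and $u'$ good and
$$\pi_{uv}(\Lambda_u)\cap\pi_{u'v}(\Lambda_{u'})=\emptyset.\tag{7}$$
Suppose not. Then $\Lambda_u\ne\emptyset$ for all good $u$. Give each good $u$ a random label from $\Lambda_u$. For each $v$ with a good neighbor, fix one such neighbor $u'$ and, independently, give $v$ a random label from $\pi_{u'v}(\Lambda_{u'})$. Label the other vertices arbitrarily. Each edge at a good vertex is satisfied with probability at least $p^{-4}$, and these edges form at least a $1/p$ fraction of all edges. This contradicts (F4).

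Take edges as in (7), and put
$$W=\pi_{u'v}(\Lambda_{u'}),\qquad\Gamma=\pi_{uv}^{-1}(W),\qquad\Gamma'=[R]\setminus\pi_{u'v}^{-1}(W).$$
Then $\Gamma\cap\Lambda_u=\emptyset$ and $\Gamma'\cap\Lambda_{u'}=\emptyset$. By (5),
$$\sum_{\ell\in\Gamma}\theta_{u\ell}+\sum_{\ell\in\Gamma'}\theta_{u'\ell}=\sum_{\ell\in W}\theta_{v\ell}+\Big(1-\sum_{\ell\in W}\theta_{v\ell}\Big)=1.\tag{8}$$
In particular, $1\le|\Gamma|+|\Gamma'|\le2R$.

Let $q\in\{0,\dots,G\}$. For each $\ell\in\Gamma$ there is a good pair $(u,f)$ with $f_\ell=1$. Applied to the fiber of this pair, Lemma 3 gives between 1 and $60p$ good quadruples whose values $\varphi_\omega(\theta)$ sum to $qG^2\theta_{u\ell}$ modulo $P$. The same holds for $u'$ and each $\ell\in\Gamma'$. By (8), joining these sequences gives a nonempty sequence of at most $120pR$ good quadruples with $\sum\varphi_\omega(\theta)\equiv qG^2$.

Attach to each term of this sequence any $t$ with $(\omega,t)\in I'$. The corresponding numbers have a sum $H$ with
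$$H\equiv\tau qG^2,\qquad0<H<kP.\tag{9}$$

First take $q=0$. The first term of the sequence has at least two choices of $t$. So the numbers in $I'$ generate two sums $\nu P$ and $\nu'P$, where $\nu,\nu'$ are integers with $0<\nu<\nu'<k$ and $\nu'-\nu<2p$. Then $g=\gcd(\nu,\nu')$ is less than $2p$ and divides $G$.

Next take $q=G/g$. The sum $H$ in (9) now satisfies $H\equiv T/g$. Hence $(T-gH)/P$ is an integer multiple of $g$, and
$$(T-gH)/P\ge2k^2-2pk\ge k^2.$$
By (F3), this integer is generated by $\nu$ and $\nu'$. Thus $T$ is a sum of copies of $H$, $\nu P$ and $\nu'P$, so the numbers in $I'$ generate $T$. □

Lemma 1 carries the theorem over to covers.

**Corollary 5.** *From a 3SAT formula of size $s\ge2$ and an integer $p\ge2$, one can construct in time $s^{p^{O(1)}}$ a knapsack with $b\le3n^3$ and a minimal cover $C$, with all coefficients in $\bar C$ undetermined, such that:*

*(a) if the formula is satisfiable, some independent set has density at least $1-1/p$ in $\bar C$;*

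*(b) if the formula is unsatisfiable, every independent set has density less than $6/p$ in $\bar C$.*

*In particular, for fixed $0<\varepsilon<1/2$, it is NP-hard to distinguish covers with an independent set of density at least $1-\varepsilon$ from covers whose independent sets all have density at most $\varepsilon$.*

**Proof.** Let $\bar C$ contain $pT$ copies of each $i\in I$. Use the knapsack (2) with
$$r=3T+h(\bar C),\qquad M=2r^2.\tag{10}$$
Then $b=2r^3+T\le3n^3$. By Lemma 1, every singleton is independent, and so is the set of all copies of the indices in Theorem 4(a).

Suppose the formula is unsatisfiable and $S\subseteq\bar C$ has density at least $6/p$. By (F1), the indices with at least $T$ copies in $S$ have density at least $5/p$, so their numbers generate $T$. No index is used more than $T$ times in such a sum. Hence some $Q\subseteq S$ has $h(Q)=T$, and $S$ is not independent.

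For the last statement, take $p=\lceil6/\varepsilon\rceil$. □

## 5. An example

The instances of Corollary 5 are very large, but the passage from forbidden sums to facets can be seen in a small one.

*Example 1*

Let $(h_1,h_2,h_3)=(3,2,1)$, $T=4$, $r=6$ and $M=5$. The knapsack (2) is
$$18x_1+12x_2+6x_3+7(x_4+x_5+x_6+x_7)+5(x_8+x_9)\le34,$$
with $C=\{4,\dots,9\}$. Here $(\mu_1,\dots,\mu_6)=(7,14,21,28,33,38)$, $\lambda=4$ and $(\beta_1,\beta_2,\beta_3)=(2,1,0)$.

The only set with $h(Q)=4$ is $Q=\{1,3\}$, and indeed $a_1+a_3=24=\mu_4-\lambda$. The sets $\{1,2\}$ and $\{2,3\}$ miss the target by one, and they satisfy the inequality in (1) by a margin of one: $30>29$ and $18>17$. They are the maximal independent sets, and give the facets
$$3x_1+2x_2+\sum_{j=4}^9x_j\le5,\qquad2x_1+2x_2+x_3+\sum_{j=4}^9x_j\le5.$$

## 6. Selecting LCIs

In a cutting plane algorithm, the weights come from a point of the linear programming relaxation, and one is free to try other covers. We now supply such a point for our instances, and show that no other cover cuts it off. For unlifted cover inequalities, finding the largest violation is a knapsack problem, and so takes polynomial time when $b\le3n^3$.

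**Theorem 6.** *Fix $0<\varepsilon<1$. Given a knapsack with $b\le3n^3$, a minimal cover $C$ and a point $x^*\in[0,1]^N$ with $\sum_ja_jx_j^*\le b$, it is NP-hard to distinguish the following cases.*

*(a) Some facet-defining LCI of $C$ is violated by at least $1-\varepsilon$ at $x^*$.*

*(b) The point $x^*$ satisfies every LCI of every minimal cover.*

**Proof.** Use Corollary 5 with a fixed $p\ge\max\{12,3/\varepsilon\}$. Assign *size* 1 to each member of $C$ and size $h_j$ to each $j\in\bar C$. The weight of an item is between $M$ and $M+2$ times its size. By (10), every set of total size at most $r-1$ fits in the knapsack, and every set that fits has total size at most $r$.

Put $H=2h(\bar C)/|\bar C|$, so that $H\le2T\le2r/3$, and define
$$x_j^*=\frac2{|\bar C|}\quad(j\in\bar C),\qquad x_j^*=\frac{r-H-1/r}{r}\quad(j\in C).\tag{11}$$
Then $x^*\in[0,1]^N$ and $\sum_ja_jx_j^*\le(M+2)(r-1/r)<rM<b$.

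First consider an LCI of $C$. We have $\alpha_j\le h_j$ for all $j\in\bar C$, and the set on which equality holds is independent by Lemma 1. If this set has density $\delta$, the violation at $x^*$ is at most
$$1-\frac1r-2(1-\delta),$$
with equality for facet-defining LCIs. If the formula is satisfiable, a maximal independent set with $\delta\ge1-1/p$ gives violation at least $1-3/p$, since $r\ge p$. If the formula is unsatisfiable, then $\delta<1/2$ and the violation is negative.

Now consider an LCI of a minimal cover $C'\ne C$. The set $C'$ contains some $j\in\bar C$ and at least one other item. After that other item is removed, the set fits, so $h_j+|C'|-2\le r$. As $h_j\ge4$, the right-hand side of the LCI is at most $r-3$. Any $r-2$ members of $C$ fit together, and the coefficients are nonnegative integers. Hence three members of $C$ have coefficient zero.

Choose two distinct items $i,j\in\bar C$ uniformly at random. Add a uniformly random set of $r-1-h_i-h_j$ of the other $r-3$ members of $C$. The resulting set has total size $r-1$, so it fits and satisfies the LCI. Each member of $\bar C$ is chosen with probability $2/|\bar C|$. Each of the $r-3$ members of $C$ is chosen with probability
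$$\frac{r-1-H}{r-3}\ge\frac{r-H}{r},$$
where the inequality follows from $H\le2r/3$. The expected incidence vector is therefore at least $x^*$ in every coordinate with a positive coefficient. Thus $x^*$ satisfies the LCI. □

The same point gives the lower bounds for the selection problem.

**Corollary 7.** *The following hold even if $b\le3n^3$, there are no GUB constraints, and $x^*$ is feasible for the linear programming relaxation and constant on $\bar C$.*

*(a) Unless P = NP, no polynomial-time algorithm approximates the selection problem within a constant factor.*

*(b) There is a constant $\kappa>0$ such that no polynomial-time algorithm approximates it within $(\log n)^\kappa$, unless 3SAT formulas of size $s$ can be decided in time $2^{(\log s)^{O(1)}}$.*

**Proof.** With the weights (11), $x^*(S)$ is twice the density of $S$. By Corollary 5, an algorithm with ratio at most $(p-1)/6$ decides whether the formula is satisfiable. Taking $p$ constant proves (a).

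For (b), take $p=\lceil\log_2s\rceil$. The construction then takes time $2^{(\log s)^{O(1)}}$, and $\log n\le p^c$ for an absolute constant $c$. With $\kappa=1/(2c)$, we have $(\log n)^\kappa\le\sqrt p\le(p-1)/6$ for all large $s$. □

In these instances $p$ is at least a fixed positive power of $\log T$. For the problem on integers, only the exponent of this power can be improved. The reason is the exchange argument of Eisenbrand and Shmonin [9].

**Proposition 8.** *Let $T$ and $h_i$, $i\in I$, be positive integers. Suppose that $j$ indices can be deleted so that the remaining numbers do not generate $T$. Then a deletion set with this property and with at most $j\log_2(T+1)$ indices can be found in time polynomial in $T$ and the input size.*

**Proof.** While the remaining numbers generate $T$, use dynamic programming to find an inclusionwise minimal set $Q$ of remaining indices that generates $T$, and delete all of $Q$. The sets found are disjoint, and every feasible deletion set meets each of them. So there are at most $j$ of them.

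Write $T=\sum_{i\in Q}m_ih_i$. By minimality every $m_i\ge1$, so $h(Q)\le T$. If $2^{|Q|}>T+1$, two subsets of $Q$ have equal sums. Removing their intersection gives disjoint nonempty sets $Q_1,Q_2$ with $h(Q_1)=h(Q_2)$. Subtract $\min_{i\in Q_1}m_i$ from the multipliers on $Q_1$ and add it to those on $Q_2$. This eliminates an index, contrary to minimality. Hence $|Q|\le\log_2(T+1)$. □

Thus the two cases of Theorem 4 can be distinguished in pseudopolynomial time once $p\ge\max\{10,2\log_2(T+1)\}$. This limit concerns only sums with unlimited repetition. We leave open whether the selection problem for general covers, with or without GUB constraints, can be approximated within a polylogarithmic factor.
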